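# Selecting $k$ Discounted I.I.D. Rewards: Sharp Rates Beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prophet inequalities in which i.i.d. rewards are multiplied by known, nonincreasing, summable discounts and both players may select $k$ of them. The *loss* is one minus the optimal worst-case competitive ratio. Without discounting it has order $k^{-1/2}$. We show that under geometric discounting it is at most $(2+\ln k)/(2k)$, for every discount factor and with no assumption on the nonnegative base distribution beyond a finite mean. For discounts sampled from a fixed curve on an increasingly fine grid, every curve has loss at least $(\frac12-o(1))(\ln k)/k$. Thus the geometric curve, which is a hardest curve for one selection, is asymptotically an easiest one for many. In the same limit, the loss is $\Theta((\ln k)/k)$ for integrable hyperbolic curves, $(\frac14+o(1))(\ln k)^2/k$ for the worst log-convex curve, and $\Theta(k^{-(b+1)/(b+2)})$ for the curve $(1-u)_+^b$. It remains $\Theta(k^{-1/2})$ for any fixed finite number of constant-discount phases.

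## 1 Introduction

A prophet inequality compares a gambler, who accepts or rejects rewards as they arrive, with a prophet who chooses in hindsight. Kim and Perchet [14] study this comparison for rewards $X_i=w_iY_i$, where the $Y_i$ are i.i.d. and the discounts $w_i$ decrease over time. With one selection, discounting can remove the whole advantage of identical distributions. For $w_i=\gamma^{i-1}$ the optimal ratio is $1/(1+\gamma)$ [6]. As $\gamma\uparrow1$, this tends to the value $1/2$ for arbitrary independent rewards [17]. Kim and Perchet obtain the same limit in a model with many constant-discount phases.

We ask whether discounting remains a handicap when $k$ rewards may be selected. For arbitrary independent rewards the optimal ratio is $1-\Theta(k^{-1/2})$, and undiscounted i.i.d. rewards already force a loss of this order [1, 4]. One might expect the discounted model to lie between these two and to have the same rate.

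For many natural discounts the loss is much smaller. The square-root loss comes from distributions with few rewards near the acceptance threshold. A small fluctuation in the number of large rewards then moves the best threshold a long way. A steadily falling discount spreads every atom of the base distribution over a range of observed values, and the adversary cannot undo this. The rate is therefore set by the shape of the discount.

We write $L_k(f)$ for the loss when discounts are sampled finely from a curve $f$; Section 3 gives the definition. Our results give the following rates as $k\to\infty$.

| Discount curve $f(u)$ | Loss $L_k(f)$ |
|---|---|
| geometric, $e^{-u}$ | $(\frac12+o(1))\,(\ln k)/k$ |
| hyperbolic, $(1+u)^{-b}$ with $b>1$ | $\Theta((\ln k)/k)$ |
| worst log-convex curve | $(\frac14+o(1))\,(\ln k)^2/k$ |
| $(1-u)_+^b$ with $b>0$ | $\Theta(k^{-(b+1)/(b+2)})$ |
| worst convex curve | $\Theta(k^{-2/3})$ |
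| fixed finite number of phases | $\Theta(k^{-1/2})$ |

These rates follow from three contributions.

- **A lower bound for every curve.** Each fixed curve has loss at least $(\frac12-o(1))(\ln k)/k$ (Theorem 1). The proof uses a self-bounding inequality for the marginal values of the dynamic program. The same inequality gives the larger lower bounds for log-convex curves and for curves with a deadline.

- **Distribution-free smoothing.** Convexity of a power, or of the logarithm, of the discount sequence passes to the threshold of the fluid relaxation, whatever the base distribution (Lemma 3). A re-solving policy then attains the upper bounds for these classes (Theorem 4). These bounds hold for every sequence in the class, without a limit.

- **An explicit inequality for geometric discounting.** We extend Boshuizen's inequality to all $k$ (Theorem 5). The extension is asymptotically sharp for $\gamma\uparrow1$ and large $k$. For $k=2$ it gives the exact limiting ratio $2/3$ as $\gamma\uparrow1$, whereas arbitrary independent rewards allow at most $0.6269$ [13].

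## 2 Related Work

**Discounted prophet inequalities.** Boshuizen [6] proved the sharp factor $1+\gamma$ for one selection. Kim and Perchet [14] determine the optimal asymptotic single-quantile guarantee for equal phases with a common discount factor, again for one selection. We use their reward model, and Proposition 7 uses two-point instances of the kind found there. The stationary threshold equations of Section 6 are of a type familiar from discounted sequential assignment [2].

**Multiple selections.** Following Hajiaghayi, Kleinberg and Sandholm [11], Alaei [1] proved the ratio $1-1/\sqrt{k+3}$ for any finite sequence of independent nonnegative rewards. Jiang, Ma and Zhang [13] found the tight ratios against the fluid relaxation. To our knowledge, general bounds of this order were the only guarantees available for $k$ discounted i.i.d. rewards. Kong and Murthy [15] study the undiscounted problem for a fixed distribution through extreme value asymptotics, a regime in which Pareto tails give losses of order $(\ln k)/k$. Here the distribution may depend on both $k$ and the discounts.

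**Multisecretary regret.** Regret below the square-root scale is known under assumptions on the distribution. These include finite support with masses bounded below [4], a density bounded below [7, 16], and controlled behavior near gaps [5]. Our assumptions concern only the discounts. Re-solving a fluid relaxation is a standard method [8, 12], and the new ingredient in our use of it is Lemma 3. Our lower bound for the undiscounted curve adapts Kleinberg's example in [4, Lemma 1].

**Random horizons.** A random horizon acts as a discount for the gambler [3, 10]. Its prophet also knows the horizon, so the benchmark differs from ours.

## 3 Problem Statement

A *discount sequence* satisfies $1=w_1\ge w_2\ge\dots\ge0$ and has finite effective horizon $\sum_iw_i$. Finite sequences are padded with zeros. Let $Y,Y_1,Y_2,\dots$ be i.i.d. and nonnegative, with known law $D$ and $0<\mathbb EY<\infty$. The gambler observes $X_i=w_iY_i$ in order and irrevocably accepts at most $k$ rewards.

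**Selection policies.** Let $V_t(j)$ be the optimal expected total from $X_t,X_{t+1},\dots$ with $j$ selections, and let $d_t(j)=V_t(j)-V_t(j-1)$. For $j\ge1$ the Bellman equation is
$$V_t(j)=V_{t+1}(j)+\mathbb E\,(X_t-d_{t+1}(j))_+ .\tag{1}$$
The marginal values $d_t(j)$ are nonincreasing in $j$, as in [9]. Indeed, for a finite horizon, backward induction shows that $d_t(j)$ is the mean of $X_t$ clipped to $[d_{t+1}(j),d_{t+1}(j-1)]$, where $d_{t+1}(0)=\infty$. The infinite case follows by truncation, because $\sum_i\mathbb EX_i<\infty$.

**Prophet benchmark and loss.** Let $\mathrm{OPT}_k$ be the expected sum of the $k$ largest rewards. Define
$$\mathrm{CR}_k(w)=\inf_D\frac{V_1(k)}{\mathrm{OPT}_k},\qquad L_k(w)=1-\mathrm{CR}_k(w).$$

**Discount curves.** A *curve* is a nonincreasing, right-continuous, integrable function $f:[0,\infty)\to[0,1]$ with $f(0)=1$. We set
$$w^{(n)}_i=f\big((i-1)/n\big),\qquad L_k(f)=\liminf_{n\to\infty}L_k(w^{(n)}).$$
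Step functions give the phase model of [14]. All our upper bounds on the loss hold for every $n$, so the results are the same with $\limsup$.

**Fluid relaxation.** Put
$$\Phi_t(z)=\sum_{i\ge t}\mathbb E(X_i-z)_+,\qquad N_t(z)=\sum_{i\ge t}\mathbb P(X_i>z),\qquad z_t(x)=\inf\{z>0:N_t(z)\le x\}.$$
For real $m>0$, the fluid value is
$$U_t(m)=\min_{z\ge0}\{mz+\Phi_t(z)\}=\int_0^mz_t(x)\,dx.$$
It is concave and nondecreasing in $m$. Since $X_i\le z+(X_i-z)_+$, we have $\mathrm{OPT}_k\le U_1(k)$.

We call any minimizer $z$ a *price* at $(t,m)$. A price is a supergradient of $U_t$ at $m$. It satisfies $z_t(m)\le z\le z_t(m-)$ and $mz\le U_t(m)$.

## 4 Fundamental Limits for Discount Curves

We first show what no policy can achieve.

**Theorem 1.** *The following hold as $k\to\infty$.*

*(a) Every fixed curve $f$ satisfies $L_k(f)\ge(\frac12-o(1))(\ln k)/k$.*

*(b) There is a log-convex curve $f$ with $L_k(f)\ge(\frac14-o(1))(\ln k)^2/k$.*

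*(c) Suppose that $f=0$ on $[T,\infty)$ and $f(u)\ge c(T-u)^b$ on $[0,T)$, where $c,T>0$ and $b\ge0$. Then $L_k(f)=\Omega(k^{-(b+1)/(b+2)})$.*

Part (c) with $b=0$ covers every fixed finite phase profile. With Alaei's bound, it gives loss $\Theta(k^{-1/2})$ for those profiles.

To prove the theorem, suppose that selections can be bought at price $z$. Buying them as needed yields profit $\Phi_t(z)$. A gambler who must buy them in advance earns
$$\Psi_t(z)=\sup_{j\ge0}\{V_t(j)-jz\}=\sum_{j\ge1}(d_t(j)-z)_+ .$$
Let $Q_t(z)=\Phi_t(z)-\Psi_t(z)$ be the difference. For $\theta\in(0,\frac14]$, write
$$I=[1,1+\theta],\qquad I^+=(1-\theta^2,\,1+\theta+\theta^2].$$

**Lemma 2.** *For $z>0$ we have $Q_t(z)\ge Q_{t+1}(z)\ge0$. Moreover, for every $t_0$, the number $Q^*=\max_{z\in I}Q_{t_0}(z)$ satisfies*
$$Q^*\ \ge\ \frac\theta2\sum_{t\ge t_0}\frac{\mathbb P(X_t>1+\theta)\,\mathbb P(X_t\le1)}{\sum_{i>t}\mathbb P(X_i\in I^+)+2Q^*/\theta^2+1}.\tag{2}$$

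*Proof sketch for Lemma 2 and Theorem 1.* The gambler's thresholds are the marginal values, which form a discrete set. At each step, $Q_t(z)$ gains an amount governed by the distance from $z$ to its neighbors in this set. The number of marginal values in $I$ is in turn bounded using $Q^*$, which gives (2).

To turn $Q^*$ into a loss against the prophet, we put a floor $z\in I$ under the base rewards. The prophet can then fill unused selections at the start, at value almost $z$ each. Above the floor we use a Pareto tail for (a), atoms at many scales for (b), and one large atom for (c). Full proofs are in Appendices A.1 and A.2. ∎

## 5 A Re-Solving Algorithm

Define the increasing functions $g_s(x)=x^s/s$ for $s\ne0$, and $g_0(x)=\ln x$. For $s>-1$, let $\mathcal W_s$ be the set of discount sequences for which $g_s(w_i)$ is convex in $i$. When $s\le0$ we require all $w_i>0$.

Thus $\mathcal W_1$ consists of the convex sequences and $\mathcal W_0$ of the log-convex ones. The latter include all summable mixtures of geometric sequences. Samples of $(1-u)_+^b$ lie in $\mathcal W_{1/b}$, and samples of $(1+u)^{-b}$ lie in $\mathcal W_{-1/b}$.

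### 5.1 Smoothing the Fluid Price

Without discounting, $z_t$ can fall abruptly from one level to another. The next lemma shows that it inherits the shape of the discount, up to a shift of one selection.

**Lemma 3.** *Let $w\in\mathcal W_s$. For every $D$ and $t$ there is a continuous nonincreasing function $\zeta:(0,\infty)\to[0,\infty)$, positive if $s\le0$, such that $g_s\circ\zeta$ is convex and*
$$\zeta(x)\le z_t(x)\quad(x>0),\qquad z_t(x)\le\zeta(x-1)\quad(x>1).$$

*Proof.* Let $\bar g$ be the piecewise linear interpolation of $i\mapsto g_s(w_i)$. For $v\in g_s((0,\infty))$, set
$$T(v)=\min\{u\ge0:\bar g(t+u)\le v\}.$$
This is finite because $w_i\to0$. It is nonincreasing, and it is convex because $\{(u,v):u\ge0,\ \bar g(t+u)\le v\}$ is a convex set. Exactly $\lceil T(v)\rceil$ indices $i\ge t$ have $g_s(w_i)>v$. Hence
$$\bar N(z):=\mathbb E\big[T(g_s(z/Y));\,Y>0\big]\quad\text{satisfies}\quad\bar N\le N_t\le\bar N+1.$$

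For fixed $y>0$, the quantity $g_s(z/y)$ is an increasing affine function of $g_s(z)$. So $\bar N(z)$ is a convex nonincreasing function of $g_s(z)$.

Let $\zeta(x)=\inf\{z>0:\bar N(z)\le x\}$. If $s\le0$, then $N_t(0+)=\infty$, so $\zeta>0$. The set $\{(x,g_s(z)):\bar N(z)\le x\}$ is convex. Therefore $g_s\circ\zeta$ is convex, and in particular $\zeta$ is continuous. The two bounds follow from $\bar N\le N_t\le\bar N+1$. ∎

### 5.2 Algorithm

The *plan* at $(t,m)$ uses the price $z=z_t(m)$ and probabilities
$$p_i\in[\mathbb P(X_i>z),\,\mathbb P(X_i\ge z)],\qquad\sum_{i\ge t}p_i=m.$$
Such probabilities exist by the definition of $z_t(m)$, using the padding zeros if necessary. The plan *marks* every reward above $z$ and breaks ties independently, so that reward $i$ is marked with probability $p_i$. The expected marked value at time $i$ is $\mathbb E(X_i-z)_++zp_i$.

If $\mu=\sum_{i\ge t'}p_i>0$, then $z$ is also a price at $(t',\mu)$. Consequently,
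$$\mathbb E[\text{total marked value in }[t,t')]=U_t(m)-U_{t'}(\mu).\tag{3}$$

The algorithm uses scales $M_r=(1+\theta)^rM_0$ and allowances $a_r,h_r\ge0$. To *follow* a plan means to accept marked rewards while selections remain.

> **Algorithm 1: Resolve$(r,t,m)$, for $m\le M_r$.**
>
> 1. If $m\le0$, stop.
> 2. Otherwise, if $r=0$, follow the plan at $(t,m)$ forever.
> 3. Otherwise, if $m\le M_{r-1}$, call Resolve$(r-1,t,m)$.
> 4. Otherwise, follow the plan at $(t,m+a_{r-1})$ on $[t,t')$, where $t'$ is the first time with $\sum_{i\ge t'}p_i\le(1-\theta^2)M_{r-1}$. If $K$ rewards were marked, call Resolve$\big(r-1,\,t',\,\min\{m+a_{r-1}+h_{r-1}-K,\ M_{r-1}\}\big)$.

We start with $t=1$ and $m=k$, and simulate the procedure with slightly more than $k$ selection slots. A uniformly random set of $k$ slots, drawn in advance, is actually used.

**Theorem 4.** *Let $k\ge2$ and $w\in\mathcal W_s$. Then*
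$$L_k(w)\ \le\ \begin{cases}C_s\,(\ln k)/k,&-1<s<0,\\[2pt](\frac14+o(1))\,(\ln k)^2/k,&s=0,\\[2pt]C_s\,k^{-(b+1)/(b+2)},&s=1/b>0.\end{cases}$$
*The constant $C_s$ depends only on $s$. The term $o(1)$ tends to zero as $k\to\infty$, uniformly over $\mathcal W_0$.*

*Proof sketch.* At scale $M$, the number of remaining selections deviates from the plan by a centered variable with variance about $\theta M$ or less. The first-order effect cancels. The second-order effect is controlled by the variation of the price, to which Lemma 3 applies.

For $s<0$, the price has bounded elasticity, so each scale costs $O(1)$ selections. For $s=0$, an elasticity much above $\ln(k/M)$ forces the price to be negligible relative to the fluid value. Each scale then costs about $\frac\theta2\ln(k/M)$ selections, and these costs sum to about $\frac14(\ln k)^2$. For $s=1/b$, the costs are largest near $M=k^{2/(b+2)}$ and decay geometrically on either side. The full proof is in Appendix A.3. ∎

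Theorems 1 and 4, with Alaei's bound, give every row of the table except the first.

## 6 Infinite-Horizon Geometric Discounting

Geometric sequences lie in $\mathcal W_0$. Stationarity lets us remove one logarithm from Theorem 4 and obtain an explicit constant.

**Theorem 5.** *Let $w_i=\gamma^{i-1}$ with $0<\gamma<1$. For every $D$ and $k\ge1$,*
$$\mathrm{OPT}_k\le(1+\gamma\rho_k)\,V_1(k),\qquad\text{where}\quad\rho_k=\max_{r\ge1}\frac{1+\frac12\ln r}{r+k-1}\le\frac{2+\ln k}{2k}.$$
*In particular, $\rho_1=1$ and $\rho_2=\frac12$.*

*Proof.* Write $v_j=V_1(j)$, $d_j=v_j-v_{j-1}$, $\alpha_j=\gamma d_j$ and $\phi(x)=\mathbb E(Y-x)_+$. Since $V_2(j)=\gamma v_j$, equation (1) becomes
$$\phi(\alpha_j)=(1-\gamma)v_j.\tag{4}$$
If $d_j=0$, then (4) gives $v_j=\sum_i\mathbb EX_i$. This is impossible, because infinitely many rewards are positive almost surely. So $v_j$ is strictly increasing, and (4) gives $\alpha_1>\alpha_2>\dots>0$.

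For $2\le j\le k$, let $\Xi_j$ be uniform on $[\alpha_j,\alpha_{j-1}]$. Then
$$\phi(x)\le(1-\gamma)\Big[d_1+\sum_{j=2}^kd_j\,\mathbb P(\Xi_j\ge x)\Big]\qquad(x\ge\alpha_k).$$
Indeed, the right side interpolates the convex nonincreasing function $\phi$ linearly between the points $\alpha_j$, and is constant beyond $\alpha_1$.

Take $z=\alpha_k$. For every $\xi\ge z$,
$$(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbf 1\{z\gamma^{-i}\le\xi\}\le1-\gamma z/\xi.$$
Combining the last two displays gives
$$\Phi_1(z)=\sum_{i\ge0}\gamma^i\phi(z\gamma^{-i})\le v_k-z\sum_{j=2}^k\alpha_j\,\mathbb E[1/\Xi_j].$$

With $x_j=\ln(\alpha_{j-1}/\alpha_j)$, we have
$$\alpha_j\,\mathbb E[1/\Xi_j]=\frac{x_j}{e^{x_j}-1}\ge1-\frac{x_j}2.$$
The $x_j$ sum to $\ln r$, where $r=d_1/d_k\ge1$. Therefore
$$\mathrm{OPT}_k\le kz+\Phi_1(z)\le v_k+\gamma d_k\big(1+\tfrac12\ln r\big).$$
Since $v_k\ge(r+k-1)d_k$, the prophet inequality follows.

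For $r\le k$, the quotient defining $\rho_k$ is at most $(1+\frac12\ln k)/k$. For $r\ge k$, it is at most $(1+\frac12\ln r)/r$, which decreases in $r$. The values of $\rho_1$ and $\rho_2$ follow from $\ln r\le r-1$. ∎

Combining Theorem 5 with Theorem 1(a) gives the following.

**Corollary 6.** *The geometric curve has $L_k(e^{-u})=(\frac12+o(1))(\ln k)/k$. Every fixed curve $f$ satisfies $\liminf_{k\to\infty}L_k(f)/L_k(e^{-u})\ge1$.*

For $k=1$ the comparison is reversed, since $L_1(e^{-u})=1/2$ is the largest possible loss.

The single-quantile policies of [14] do not share this improvement. Their natural extension accepts the first $k$ rewards whose base value lies in the top $p$-quantile of $D$, with randomized ties.

**Proposition 7.** *Fix $k$, let $w_i=\gamma^{i-1}$, and let $\gamma\uparrow1$.*

*(a) We have $\limsup\mathrm{CR}_k(w)\le k/(k+1)$. Hence $\mathrm{CR}_2(w)\to2/3$.*

*(b) Single-quantile policies have worst-case ratio at most $3/4+o(1)$, even if $p$ depends on $D$.*

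The proof is in Appendix A.4.

## 7 Conclusion

With many selections, the shape of the discount determines how quickly the gambler approaches the prophet. A fixed finite number of phases leaves the square-root loss in place. Convex and log-convex discounts reduce it for all base distributions at once. Geometric discounting attains the smallest asymptotic loss of any fixed curve, including the leading constant. We have not determined the leading constants for hyperbolic curves or for curves with a deadline.

## A Appendix

### A.1 Proof of Lemma 2: The self-bounding inequality

Write $\phi_t(x)=\mathbb E(X_t-x)_+$. Suppose that $d^-\le z\le d^+$ and that no marginal value $d_{t+1}(j)$ lies in $(d^-,d^+)$.

If $j=0$ or $d_{t+1}(j)\ge d^+$, then (1) gives
$$V_t(j)-jz\le\Psi_{t+1}(z)+\phi_t(d^+).$$
Otherwise $d_{t+1}(j)\le d^-$, and (1) gives
$$\begin{aligned}V_t(j)-jz&=V_{t+1}(j-1)-(j-1)z+\mathbb E\max\{X_t,d_{t+1}(j)\}-z\\&\le\Psi_{t+1}(z)+\mathbb E\max\{X_t,d^-\}-z.\end{aligned}$$
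Take the supremum over $j$ and subtract from $\Phi_t(z)=\Phi_{t+1}(z)+\phi_t(z)$. This yields
$$Q_t(z)-Q_{t+1}(z)\ge\min\Big\{\int_z^{d^+}\mathbb P(X_t>x)\,dx,\ \int_{d^-}^z\mathbb P(X_t\le x)\,dx\Big\}.\tag{5}$$
The choice $d^-=d^+=z$ proves monotonicity in $t$. Both $\Phi_t(z)$ and $\Psi_t(z)$ lie between $0$ and $\sum_{i\ge t}\mathbb EX_i$. So $Q_t(z)\to0$, and hence $Q_t(z)\ge0$.

Let $n_t$ be the number of indices $j$ with $d_{t+1}(j)\in I$. These points cut $I$ into at most $n_t+1$ intervals. Put $p=\mathbb P(X_t>1+\theta)$ and $q=\mathbb P(X_t\le1)$. On an interval of length $\ell$, the integral of (5) is at least
$$\int_0^\ell\min\{p(\ell-x),qx\}\,dx\ge\frac{pq\,\ell^2}2,$$
because $p+q\le1$. By the Cauchy–Schwarz inequality,
$$\int_I(Q_t-Q_{t+1})\ge\frac{pq\,\theta^2}{2(n_t+1)}.\tag{6}$$

To bound $n_t$, use the function
$$\chi(x)=(x-1+\theta^2)_+-(x-1)_+-(x-1-\theta)_++(x-1-\theta-\theta^2)_+ .$$
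It satisfies $\theta^2\mathbf 1_I\le\chi\le\theta^2\mathbf 1_{I^+}$. Apply $\Psi_{t+1}=\Phi_{t+1}-Q_{t+1}$ at its four breakpoints, and drop the two nonpositive terms in $Q_{t+1}$. For $t\ge t_0$ this gives
$$\begin{aligned}\theta^2n_t\le\sum_j\chi(d_{t+1}(j))&\le\sum_{i>t}\mathbb E\chi(X_i)+Q_{t+1}(1)+Q_{t+1}(1+\theta)\\&\le\theta^2\sum_{i>t}\mathbb P(X_i\in I^+)+2Q^*.\end{aligned}$$
Now sum (6) over $t\ge t_0$ and use $\int_IQ_{t_0}\le\theta Q^*$. This proves (2). ∎

### A.2 Proof of Theorem 1: Lower bounds on the loss

We first convert Lemma 2 into a criterion for curves. Fix a curve $f$, a number $\theta\in(0,\frac14]$, and a point $u_0$ with $f(u_0)\le1-\theta$. For a finite measure $\nu$ on $(0,\infty)$ with finite first moment, define
$$\lambda_z(u)=\nu\{y:f(u)y>z\},\qquad G(u)=\int_u^\infty\nu\{y:f(v)y\in I^+\}\,dv,$$
$$A=\int_0^\infty\!\!\int f(u)y\,\mathbf 1\{f(u)y>1\}\,\nu(dy)\,du.$$

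**Lemma 8.** *Suppose that $A\le k/6$ and that $Q\ge1$ satisfies*
$$Q<\frac\theta2\int_{u_0}^\infty\frac{\lambda_{1+\theta}(u)\,du}{G(u)+2Q/\theta^2+1}.\tag{7}$$
*Then $L_k(f)\ge(Q-1)/((1+\theta)k+A)$.*

*Proof.* Take $w=w^{(n)}$ with $n$ large. Let $Z$ have law $\nu/n$ on $(0,\infty)$ and equal $0$ otherwise. For $z\in I$, put $Y^z=\max\{Z,z\}$. Let $t_0=\lceil nu_0\rceil+1$. For $t\ge t_0$, the discounted floor $w_tz$ is at most $1-\theta^2$.

First use the base reward $Y^{1+\theta}$. Each $\lambda_z$ is bounded, nonincreasing and integrable. So, uniformly in $t\ge t_0$,
$$\mathbb P(X_t>1+\theta)=\tfrac1n\lambda_{1+\theta}\big(\tfrac{t-1}n\big),\qquad\mathbb P(X_t\le1)=1-O(\tfrac1n),$$
$$\sum_{i>t}\mathbb P(X_i\in I^+)=G(t/n)+O(\tfrac1n).$$
If $Q^*\le Q$ for infinitely many $n$, then (2) and Fatou's lemma contradict (7). Thus, for all large $n$, some $z\in I$ has $Q_{t_0}(z)>Q$.

Now lower the floor and use the base reward $Y^z$. This leaves $\Phi_{t_0}(z)$ unchanged and does not increase $\Psi_{t_0}(z)$. By Lemma 2, the new instance has $Q_1(z)>Q$. Hence
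$$V_1(k)\le kz+\Psi_1(z)\le kz+\Phi_1(z)-Q.$$

In this instance, $X_i>z$ only if $w_iZ_i>z$. So $\Phi_1(z)$ and $N_1(z)$ are both at most $A+O(1/n)$. For large $n$, the probability that at least $k$ rewards exceed $z$ is at most $N_1(z)^k/k!\le2^{-k}$.

The prophet can take the first $k$ rewards above $z$, or all of them if there are fewer. She fills the remaining selections from $X_1,\dots,X_k$, each of which is at least $w_kz$. By independence, and since $w_k\to1$ as $n\to\infty$,
$$\mathrm{OPT}_k\ge kw_kz+(1-2^{-k})\Phi_1(z)\ge kz+\Phi_1(z)-1$$
for large $n$. Thus $\mathrm{OPT}_k-V_1(k)\ge Q-1$. Finally, $\mathrm{OPT}_k\le kz+\Phi_1(z)\le(1+\theta)k+A+O(1/n)$. ∎

**The undiscounted curve.** If $f$ takes no value in $(0,1)$, then $f=\mathbf 1_{[0,T)}$. We show that $L_k(f)=\Omega(k^{-1/2})$, which implies both (a) and (c) for this curve.

With $N=\lceil nT\rceil$ observations, let $Y=2$ with probability $k/N$, let $Y=1$ with probability $\sqrt k/N$, and let $Y=0$ otherwise. Let $H_1,H_2$ count the twos in the two halves of the horizon, and let $J_1,J_2$ count the ones. Consider the events
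$$\mathcal E=\{|H_1-k/2|\le\sqrt k,\ \ \sqrt k/4\le J_1\le\sqrt k\},$$
$$\mathcal E_+=\{H_2\ge k/2+\sqrt k\},\qquad\mathcal E_-=\{H_2+J_2\le k/2-2\sqrt k\}.$$
As $n\to\infty$, the four counts converge to independent Poisson variables. By the central limit theorem, each event has probability at least an absolute constant $c_0>0$, for large $k$ and then large $n$.

On $\mathcal E\cap\mathcal E_+$ there are at least $k$ twos, so every accepted reward of value one costs a unit against the prophet. On $\mathcal E\cap\mathcal E_-$ there are at most $k$ positive rewards, so every rejected reward of value one costs a unit. The events $\mathcal E_\pm$ are disjoint and independent of the first half. Every policy therefore has expected regret at least $c_0\,\mathbb E[J_1;\mathcal E]\ge c_0^2\sqrt k/4$. Since $\mathrm{OPT}_k\le2k$, the claim follows.

In (a) and (c) we may now fix $u_0$ with $0<f(u_0)<1$ and take $\theta\le\min\{\frac14,1-f(u_0)\}$. By right-continuity, $\int_{u_0}^\infty f>0$.

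**Part (a).** Let $\nu$ be supported on $[\frac12,\infty)$, with $\nu(y,\infty)=Cy^{-1-\theta}$ for $y\ge\frac12$. Put $r(u)=C\int_u^\infty f^{1+\theta}$, and choose $C$ so that $r(0)=k/\ln k$. Then
$$A=\frac{1+\theta}\theta\,r(0)=o(k),\qquad\lambda_{1+\theta}=-(1+\theta)^{-1-\theta}\,r'\ \text{ a.e.},\qquad G=\delta_\theta\,r,$$
where $\delta_\theta=(1-\theta^2)^{-1-\theta}-(1+\theta+\theta^2)^{-1-\theta}$.

The ratio $r(u_0)/r(0)$ is a positive constant. So for $1\le Q\le\ln k$, the right side of (7) equals
$$c_\theta\ln\Big(1+\frac{\delta_\theta\,r(u_0)}{2Q/\theta^2+1}\Big)=(c_\theta+o(1))\ln k,\qquad c_\theta=\frac{\theta(1+\theta)^{-1-\theta}}{2\delta_\theta}.$$
As $\theta\to0$, we have $\delta_\theta/\theta\to1$ and hence $c_\theta\to\frac12$. For small $\theta$, apply Lemma 8 with $Q=(c_\theta-\theta)\ln k$. Let $k\to\infty$ and then $\theta\to0$.

**Part (b).** Let $\tau_i=e^{2i^2}/(i+1)^2$ for $i\ge0$. Divide $[0,\infty)$ into consecutive intervals $S_i$ of length $(4i+2)\tau_i$. On $S_i$, let $\ln f$ fall linearly from $-2i^2$ to $-2(i+1)^2$. The slopes $-1/\tau_i$ increase, so $f$ is log-convex. Also $\int f\le\sum_i(i+1)^{-2}<2$. Let $u_0$ be the right endpoint of $S_0$.

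Write $\ell=\ln k$. For each integer $i$ with $1/\theta\le i\le(1-\theta)\ell/\theta$, give $\nu$ an atom at $y_i=e^{2i^2+\theta i}$ of mass $c_i/\tau_i$, where
$$c_i=k\ell^{-4}e^{-\theta i}\ge k^\theta\ell^{-4}.$$
Then $A\le2k\ell^{-4}\sum_i(i+1)^2=O_\theta(k/\ell)$, with the sum over these $i$.

During $S_i$, the value $f(u)y_i$ falls from $e^{\theta i}\ge e$ to below $1/e$. It therefore crosses $I^+$ within $S_i$. With $\delta'_\theta=\ln\frac{1+\theta+\theta^2}{1-\theta^2}$, it follows that
$$G\le\delta'_\theta\sum_{j\ge i}c_j\le\frac{\delta'_\theta\,c_i}{1-e^{-\theta}}\ \text{ on }S_i,\qquad\int_{S_i}\lambda_{1+\theta}\ge c_i(\theta i-1).$$

For $Q\le\ell^2$ we have $2Q/\theta^2+1=o(c_i)$, uniformly in $i$. The right side of (7) is then at least
$$(1-o(1))\frac{\theta(1-e^{-\theta})}{2\delta'_\theta}\sum_i(\theta i-1)=(c'_\theta-o(1))\,\ell^2,\qquad c'_\theta=\frac{(1-e^{-\theta})(1-\theta)^2}{4\delta'_\theta}.$$
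As $\theta\to0$, we have $c'_\theta\to\frac14$. Apply Lemma 8 with $Q=(c'_\theta-\theta)\ell^2$. The curve does not depend on $k$ or $\theta$, so we may let $k\to\infty$ and then $\theta\to0$.

**Part (c).** Let $P=c_1k^{2/(b+2)}$, and let $\nu$ be a single atom of mass $P$ at $y=3P^{b/2}/c$. If $c_1$ is small enough, then $A\le TPy\le k/6$.

For $u\le T-P^{-1/2}$ we have $f(u)y\ge3$, and for $u\ge T$ we have $f(u)y=0$. So, for large $k$,
$$G\le\sqrt P,\qquad\int_{u_0}^\infty\lambda_{1+\theta}\ge P(T-u_0)/2.$$
Thus (7) holds with $Q=c_2\sqrt P$ for a small constant $c_2>0$. Lemma 8 gives $L_k(f)=\Omega(\sqrt P/k)=\Omega(k^{-(b+1)/(b+2)})$. ∎

### A.3 Proof of Theorem 4: Analysis of re-solving

We may assume that $k$ is large. Fix $\theta\in(0,\frac14]$ and $M_0\ge5\theta^{-4}\ln k$. At a scale $M\ge M_0$, put
$$W=\theta^2M,\qquad v=\theta M+3W\le\tfrac7{16}M.$$

Call $\xi$ a *fluctuation* if $\xi=\mathbb EK-K$, where $K$ is a finite sum of independent Bernoulli variables with $\mathbb EK\le v$. We use Bernstein's inequality and the bound $\mathbb Ee^{x\xi}\le e^{x^2v}$ for $|x|\le1$. They give
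$$\mathbb E\xi^2\le v,\qquad\pi:=\mathbb P(|\xi|>W)\le2e^{-\theta^4M}\le k^{-4},\qquad\mathbb Ee^{|\xi|/\sqrt M}\le4.\tag{8}$$

**Step 1: Induction over scales.** Let $\mathcal H(M,\Delta,\varepsilon)$ be the statement that
$$V_t(j)\ge(1-\varepsilon)U_t(m)\quad\text{for all }t,\text{ all }m\in(0,M],\text{ and all integers }j\ge m+\Delta.$$

The statement $\mathcal H(M_0,2\sqrt{M_0\ln k},1/k)$ holds. To see this, follow the plan at $(t,m)$. By Bernstein's inequality, fewer than $j$ rewards are marked with probability at least $1-1/k$. So a selection is available at each time with at least this probability, independently of the current reward and its mark.

Call a triple $(h,a,\eta)$ of nonnegative numbers *admissible at scale $M$* if $a\le W$ and
$$\Lambda_h:=\mathbb E\Big[U_{t'}(\mu)-U_{t'}\big(\min\{\mu+h+\xi,M\}\big);\ |\xi|\le W\Big]\le az+\eta\,U_{t'}(\mu).\tag{9}$$
This is required for every $t'$, every $\mu\in(M-W-1,M-W]$, every price $z$ at $(t',\mu)$, and every fluctuation $\xi$.

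**Lemma 9.** *If $\mathcal H(M,\Delta,\varepsilon)$ holds and $(h,a,\eta)$ is admissible at scale $M$, then $\mathcal H\big((1+\theta)M,\ \Delta+h+a,\ \varepsilon+2\eta+2k^{-4}\big)$ holds.*

*Proof.* We may assume $\varepsilon<1$. Let $m_0\in(M,(1+\theta)M]$ and $j\ge m_0+\Delta+h+a$. Put $m=m_0+a$ and take the plan at $(t,m)$, with price $z$. Follow it on $[t,t')$, where $t'$ is the first time with $\mu:=\sum_{i\ge t'}p_i\le M-W$. Then $\mu>M-W-1$.

The number $K$ of marks in $[t,t')$ has mean $m-\mu\le v$. Let $\xi=\mathbb EK-K$. On $\{|\xi|\le W\}$ we have $K<j$ and $j-K\ge\mu+h+\xi+\Delta$. On this event the optimal continuation earns at least $(1-\varepsilon)U_{t'}(\min\{\mu+h+\xi,M\})$.

At each time before $t'$, a selection is available with probability at least $1-\pi$, independently of the current reward and its mark. By (3) and (9),
$$\begin{aligned}V_t(j)&\ge(1-\pi)\big(U_t(m)-U_{t'}(\mu)\big)+(1-\varepsilon)\big[(1-\pi-\eta)U_{t'}(\mu)-az\big]\\&\ge(1-\varepsilon)\big[U_t(m)-az\big]-(\pi+\eta)U_t(m).\end{aligned}$$
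Concavity gives $U_t(m)-az\ge U_t(m_0)$ and $U_t(m)\le2U_t(m_0)$, which proves the lemma. ∎

Apply the lemma at all scales $M_r<k$, with admissible triples $(h_r,a_r,\eta_r)$. Then use $\mathrm{OPT}_k\le U_1(k)$ and $V_1(k)\ge(k/j)V_1(j)$ for $j\ge k$. We obtain
$$L_k(w)\le\frac1k\Big(2\sqrt{M_0\ln k}+\sum_r(h_r+a_r)\Big)+2\sum_r\eta_r+O_\theta(1/k).\tag{10}$$
The triples chosen below do not depend on $D$ or on $w\in\mathcal W_s$.

**Step 2: Two estimates for $\Lambda_h$.** Fix $t',\mu,z$ as in (9), and write $U=U_{t'}(\mu)$. Suppose that a function $\omega\ge0$ on $[0,\infty)$ satisfies
$$|z_{t'}(x)-z|\le\omega(y)\quad\text{whenever }|x-\mu|\le y\le W.$$

On $\{|\xi|\le W\}$ we have $\mu+\xi\le M$ and $U-U_{t'}(\mu+\xi)\le-z\xi+\int_0^{|\xi|}\omega$. Since $\mathbb E\xi=0$,
$$\big|\mathbb E[\xi;\,|\xi|\le W]\big|\le\sqrt{v\pi}\le\mu k^{-2}.$$
Together with $\mu z\le U$, this gives
$$\Lambda_0\le\mathbb E\int_0^{|\xi|}\omega(y)\,dy+k^{-2}U.\tag{11}$$

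For any $h\ge0$, the integrand in (9) is at most $\int_0^{(-\xi-h)_+}z_{t'}(\mu-y)\,dy$. By (8),
$$\Lambda_h\le4e^{-h/\sqrt M}\int_0^\infty e^{-y/\sqrt M}\big(z+\omega(y)\big)\,dy.\tag{12}$$

To find $\omega$, take $\zeta$ from Lemma 3 at time $t'$, and put $M_-=(1-3\theta^2)M\ge\frac{13}{16}M$. By continuity, $z=\zeta(\tilde\mu)$ and $z_{t'}(x)=\zeta(\tilde x)$ for some $\tilde\mu\in[\mu-1,\mu]$ and $\tilde x\in[x-1,x]$. For $|x-\mu|\le y\le W$ we have
$$\tilde x,\tilde\mu\ge M_-,\qquad|\tilde x-\tilde\mu|\le y+1,\qquad\int_0^{M_-}\zeta\le U.\tag{13}$$

**Step 3: The cases $s\le0$.** We show that, for suitable $R$ and $\beta$,
$$|\zeta'(x)|\le\kappa\,(\zeta(x)+\beta)\quad\text{for a.e. }x\ge M_-,\qquad\text{where }\kappa=R/M_-.\tag{14}$$

If $s<0$, then $\zeta^s$ is positive and concave, so $(\zeta^s)'\le\zeta^s/x$. Thus (14) holds with $R=1/|s|$ and $\beta=0$.

If $s=0$, take any $R\ge2$ and let $u=x|\zeta'(x)|/\zeta(x)$. There is nothing to prove if $u\le R$. Otherwise, convexity of $\ln\zeta$ gives $\zeta(x-y)\ge\zeta(x)e^{uy/x}$ for $0\le y<x$. Since $\zeta$ is nonincreasing, (13) gives
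$$\zeta(x)\,\frac{e^u-1}u\le\frac1x\int_0^x\zeta\le\frac U{M_-}.$$
The function $u^2/(e^u-1)$ decreases on $[2,\infty)$, so
$$x|\zeta'(x)|=u\,\zeta(x)\le\frac{R^2}{e^R-1}\cdot\frac U{M_-}.$$
Thus (14) holds with $\beta=2Re^{-R}U/M$.

By (14), the function $\ln(\zeta+\beta)$ is $\kappa$-Lipschitz on $[M_-,\infty)$. By (13), we may take
$$\omega(y)=(z+\beta)\big(e^{\kappa(y+1)}-1\big).$$
In both choices below, $\kappa\sqrt M\to0$ as $k\to\infty$, uniformly over the scales. The moment bounds in (8) then give
$$\mathbb E\int_0^{|\xi|}\big(e^{\kappa(y+1)}-1\big)\,dy\le\frac\kappa2\,\mathbb E\big[(|\xi|+1)^2e^{\kappa(|\xi|+1)}\big]\le\frac\kappa2\big(v+o(M)\big).$$
For large $k$, the last expression is at most $\frac12R(\theta+4\theta^2)/(1-3\theta^2)\le\frac12\theta(1+6\theta)R$. By (11), inequality (9) holds with
$$h=0,\qquad a=\tfrac12\theta(1+6\theta)R,\qquad\eta=a\beta/U+k^{-2}.$$

For $s<0$, take $\theta=\frac14$ and $M_0=5\theta^{-4}\ln k$. Then $a=O_s(1)$, so $a\le W$ for large $k$. There are $O(\ln k)$ scales, and (10) is $O_s((\ln k)/k)$.

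For $s=0$, take
$$M_0=(\ln k)^{5/2},\qquad R=\ln(k/M)+2\ln\ln k.$$
For large $k$ and $M_0\le M<k$, we have $2\le R\le\ln k$. Hence $\kappa\sqrt M=O((\ln k)^{-1/4})$, $a\le R\le W$, and $\eta\le3/k$. Summing over the scales gives
$$\sum_ra_r\le\Big(\frac{\theta(1+6\theta)}{4\ln(1+\theta)}+o(1)\Big)(\ln k)^2.$$
The other terms of (10) are $O_\theta((\ln k)^{7/4}/k)$. Letting $k\to\infty$ and then $\theta\to0$ gives the constant $\frac14$.

**Step 4: The case $s=1/b>0$.** Take $\theta=\frac14$ and $M_0=5\theta^{-4}\ln k$. Constants $C$ below depend only on $b$.

The function $\zeta^s$ is nonnegative, nonincreasing and convex, and $\zeta(M/4)\le4U/M$. Its slope on $[M/2,\infty)$ is therefore at most $(4U/M)^s\cdot4/M$ in absolute value. By (13),
$$|z_{t'}(x)^s-z^s|\le\delta^s,\qquad\text{where }\delta=(4/M)^{1+b}\,U\,(y+1)^b.$$

There is $c=c(b)\in(0,1)$ such that $|u^s-1|\le c\sigma$ implies $|u-1|\le\sigma$, for all $u\ge0$ and $\sigma\in(0,1]$. If $\delta^s\le c\sigma z^s$, it follows that $|z_{t'}(x)-z|\le\sigma z$. Otherwise both $z$ and $z_{t'}(x)$ are at most $(2/(c\sigma))^b\delta$. So for any $\sigma\in(0,1]$ we may take
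$$\omega(y)=\sigma z+C\sigma^{-b}\,U\,M^{-1-b}(y+1)^b.$$

Let $P=k^{2/(b+2)}$, so that $\sqrt P/k=P^{-(1+b)/2}=k^{-(b+1)/(b+2)}$.

For $M\ge P$, choose $\sigma=(P/M)^{1/2+1/(4b)}$. By (8), we have $\mathbb E|\xi|\le\sqrt M$ and $\mathbb E(|\xi|+1)^{1+b}\le CM^{(1+b)/2}$. Then (11) gives (9) with
$$h=0,\qquad a=\sqrt P\,(P/M)^{1/(4b)},\qquad\eta=CP^{-(1+b)/2}(P/M)^{1/4}+k^{-2}.$$

For $M<P$, choose $\sigma=1$. Then (12) gives (9) with
$$h=(1+b)\sqrt M\,\ln(P/M),\qquad a=C\sqrt M,\qquad\eta=CP^{-(1+b)/2}(M/P)^{(1+b)/2}.$$

In both ranges $a\le C\sqrt M\le W$ for large $k$. Summing over the geometric scales gives $\sum_r(h_r+a_r)=O(\sqrt P)$ and $\sum_r\eta_r=O(P^{-(1+b)/2})$. The theorem follows from (10). ∎

### A.4 Proof of Proposition 7: Two selections and single-quantile policies

Fix $\ell>0$. Let $Y=1+\ell(1-\gamma)/q$ with probability $q$, and let $Y=1$ otherwise. The prophet earns at least $k\gamma^{k-1}+\mathbb E\sup_i(X_i-1)_+$. Considering the first large base reward gives
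$$\mathbb E\sup_i(X_i-1)_+\ge\sum_{i\ge1}(1-q)^{i-1}\big(\gamma^{i-1}\ell(1-\gamma)-q\big)_+ .$$
The right side tends to $\ell$ as $q\to0$. Hence
$$\liminf_{q\to0}\mathrm{OPT}_k\ge k\gamma^{k-1}+\ell.\tag{15}$$

**Part (a).** Take $\ell=1$ and use the notation of Theorem 5. If $\alpha_1>1$, then (4) gives $(1-\gamma)d_1\le\phi(1)=1-\gamma$, which contradicts $\gamma d_1>1$. So $d_1\le1/\gamma$ and $V_1(k)\le k/\gamma$. With (15), this proves the upper bound. For $k=2$, Theorem 5 gives the matching bound $\mathrm{CR}_2\ge2/(2+\gamma)$.

**Part (b).** Take $\ell=k$ and any $p\in(0,1]$. The top $p$-quantile contributes at most $p+k(1-\gamma)$ to $\mathbb EY$. The time $T_j$ of the $j$th acceptance is independent of the accepted base value, and
$$\mathbb E\gamma^{T_j}=\varrho^j,\qquad\text{where }\varrho=\frac{p\gamma}{1-\gamma+p\gamma}.$$
Put $x=p\gamma/(k(1-\gamma))$, so that $\varrho^k\ge e^{-1/x}$. The policy earns at most
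$$\frac{p+k(1-\gamma)}{p\gamma}\sum_{j=1}^k\varrho^j=\frac{p+k(1-\gamma)}{1-\gamma}\,(1-\varrho^k)\le\frac k\gamma(1+x)(1-e^{-1/x})\le\frac{3k}{2\gamma}.$$
The last step uses $1-e^{-1/x}\le\min\{1,2/(2x+1)\}$. This bound is uniform in $p$ and $q$. Dividing by (15) and letting $\gamma\uparrow1$ gives $3/4$. ∎
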